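# TIGHT BOUNDS ON SCENARIO-WISE CUTS FOR TWO-STAGE STOCHASTIC PURE INTEGER PROGRAMS IN FIXED FIRST-STAGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Küçükyavuz proved that Benders' method with parametric Gomory cuts solves two-stage stochastic pure integer programs in finitely many iterations. We determine how fast a method of this type can be when arbitrary scenario-wise cuts replace the Gomory cuts. As in their cutting plane algorithm, one integer variable represents the expected recourse cost, and there is no branching or objective cutoff. Let the first-stage decisions lie in $\{0,\dots,N\}^n$, with $n$ fixed, and let the recourse costs be nonnegative with expectation in $\{0,\dots,M\}$. The worst-case number of optimality cuts is $\Theta(N^n\min\{M,N\sqrt M\})$. If any number of cuts may be added at once, then the worst-case number of rounds is $\Theta(N^{2n/(n+1)}\log M+(N^nM)^{2/(n+2)})$ for $4\le M\le N^2$ and $\Theta(N\sqrt M)$ for $M\ge N^2\ge4$. For $n=1$, methods whose cuts must separate an optimal master solution need $\Theta(NM)$ cuts in the worst case for all $4\le M\le 2^{N/4}$.

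**Key words.** Two-stage stochastic pure integer programs, Benders' decomposition, parametric Gomory cuts, lower bounds, convex layers

## 1. Introduction.

We consider the problem

$$z^*=\min\{c^\top x+Q(x):x\in X\},\qquad Q(x)=\sum_{\omega\in\Omega}p_\omega f(x,\omega),\tag{1.1}$$

where $\Omega$ is a finite set of scenarios with probabilities $p_\omega$, and

$$f(x,\omega)=\min\{g(\omega)^\top y:\ W(\omega)y\le r(\omega)-T(\omega)x,\ y\in\mathbb Z_+^{n_2}\}.\tag{1.2}$$

Throughout, $n\ge1$, $N\ge2$ and $M\ge4$ are integers, and the following conditions hold:

(A1) $X$ is the nonempty set of integer points of a polytope in $[0,N]^n$, and $c$ is integral.

(A2) $0\le f(x,\omega)<+\infty$ on $X\times\Omega$.

(A3) $Q(x)\in\{0,\dots,M\}$ for all $x\in X$.

For rational data and finite recourse costs, (A2) and (A3) can be arranged by adding constants and clearing denominators. Thus $M$ may be exponential in the length of the input. Constants in asymptotic notation depend only on $n$.

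The cutting plane algorithm of Zhang and Küçükyavuz [16, Algorithm 1] represents $Q(x)$ by an *integer* variable $\theta$. It derives Gomory cuts for each scenario from the constraints of that scenario together with those of the current master problem. It then returns one affine optimality cut. The convergence proof rests on the fact that there are only finitely many integer pairs $(x,\theta)$ to visit. Under (A1)–(A3), at most $M|X|$ pairs have to be cut off.

In this paper, we ask how much of this enumeration better cuts could avoid. We give the algorithm the integer hull of the master problem for free, and also the integer hull of each scenario joined with the master problem. Let $I(n,N,M)$ be the worst-case number of optimality cuts that are still needed to prove optimality. Let $R(n,N,M)$ be the worst-case number of rounds when a round may contain any number of cuts. We prove that

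$$I(n,N,M)=\Theta\big(N^n\min\{M,N\sqrt M\}\big),\tag{1.3}$$

$$R(n,N,M)=\begin{cases}\Theta\big(N^{2n/(n+1)}\log M+(N^nM)^{2/(n+2)}\big),&M\le N^2,\\[2pt] \Theta\big(N\sqrt M\big),&M\ge N^2.\end{cases}\tag{1.4}$$

Hence the enumeration bound is optimal up to a constant factor for $M\le N^2$. For larger $M$ it can be improved, but it stays exponential in the length of the input. The lower bounds use only $O(\log N)$ scenarios, and they apply to Algorithm 1 of [16].

The improvement for $M>N^2$ depends on where the cuts are generated. For $n=1$, we show that if every cut must separate an optimal integer solution of the master problem, then the enumeration bound remains tight up to $M=2^{N/4}$. In contrast, allowing an objective cutoff in the master problem removes the dependence on $M$ for every $n$. Our lower bounds do not cover branching, as in [16, Algorithm 3], or master problems with one cost variable per scenario.

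### 1.1. Literature Review.

For binary first-stage variables, one affine cut can be made tight at any given feasible point. This property underlies the integer L-shaped method of Laporte and Louveaux [10], the parametric Gomory cuts of Gade et al. [8], and the Lagrangian cuts of Zou et al. [18]. It fails for general integer variables. Deng and Xie [5] and Zhang and Sun [17] restore it with nonlinear cuts, and the latter give upper and lower iteration bounds for their methods. Dey et al. [6] bound the strength of single-scenario cuts in the original variables.

The closest work to [16] is that of van der Laan and Romeijnders [14]. Their scaled cuts are the cuts of Section 2.1 with a continuous variable $\theta$, and they prove convergence in the limit to the convex envelope of $Q$. To our knowledge, tight bounds for the exact convergence obtained with integer $\theta$ were not known.

Our analysis of rounds is related to convex peeling, which repeatedly deletes the vertices of the convex hull of a finite set. Peeling $\{0,\dots,N\}^n$ takes $\Theta(N^{2n/(n+1)})$ steps. Har-Peled and Lidický [9] proved this for $n=2$. For general $n$, the lower bound is due to Ambrus et al. [2] and the upper bound to Yan [15]. Our process differs in that some points are never deleted, while a single cut may remove many layers. We follow [2, 9] in bounding the number of vertices in each step, and Dillon and Varadarajan [7] in using the squared norm as a potential. Other borrowed ideas are credited where they are used.

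## 2. Decomposition Algorithms with Scenario-Wise Cuts.

In this section, we define the class of methods and construct the instances for the lower bounds.

### 2.1. Scenario-Wise Cuts.

Let $S\subseteq X\times\mathbb Z_+$ be the set of integer points $(x,\theta)$ of a master problem. A *cut for $S$* is an inequality

$$\theta\ge\sum_{\omega\in\Omega}p_\omega\ell_\omega(x,\theta),\tag{2.1}$$

where each $\ell_\omega$ is affine and $\ell_\omega(x,\theta)\le f(x,\omega)$ for all $(x,\theta)\in S$. A cut for $S$ is also a cut for every subset of $S$. It removes no point of $S$ with $\theta\ge Q(x)$.

A *run* starts from $S^0=X\times\mathbb Z_+$. In *round* $k$, it imposes finitely many cuts for $S^{k-1}$, and $S^k$ consists of the points that remain. The run is *complete* once $\min\{c^\top x+\theta:(x,\theta)\in S^k\}=z^*$. We define $I(n,N,M)$ as the maximum, over instances satisfying (A1)–(A3), of the least number of cuts in a complete run. We define $R(n,N,M)$ in the same way for rounds.

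LEMMA 2.1. *Under (A1)–(A3), the optimality cuts of Algorithm 1 of [16] define a run with one cut per round, however often the master problem is solved to integrality. The lower bound of the algorithm after $k$ iterations is at most $\min\{c^\top x+\theta:(x,\theta)\in S^k\}$.*

*Proof.* The algorithm writes $\theta$ as a difference of two nonnegative integer variables. Fix the second one at zero, and let $S^k$ consist of the points of $X\times\mathbb Z_+$ that satisfy the first $k$ optimality cuts. Gomory cuts in the master problem remove no integer point. Hence $S^k$ is feasible for the $k$th master problem, which proves the second claim.

Each parametric Gomory cut is valid for the integer points that satisfy the current master constraints and the constraints of its scenario. So if $(x,\theta)\in S^{k-1}$ and $y$ is optimal in (1.2), then $(x,\theta,y)$ satisfies all constraints of the $k$th linear subproblem for $\omega$. By weak duality, the affine function of $(x,\theta)$ given by a dual solution of that subproblem is at most $f(x,\omega)$. The $k$th optimality cut is (2.1) with these functions. □

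We use the coordinate $t=z^*-c^\top x-\theta$ in place of $\theta$, and write $D^k$ for $S^k$ in the coordinates $(x,t)$. Since $S^k$ contains points with arbitrarily large $\theta$, every $\ell_\omega$ is nondecreasing in $t$. Thus (2.1) can be rewritten as $t\le h(x)$ with $h$ affine. It follows that

$$D^k=\{(x,t)\in X\times\mathbb Z:t\le\psi^k(x)\},\qquad \psi^k=\min\{\psi^{k-1},\ \min_h\lfloor h\rfloor\},\tag{2.2}$$

where $\psi^0(x)=z^*-c^\top x$ and $h$ ranges over the cuts of round $k$. Each $D^k$ is the set of integer points of a polyhedron that is closed under decreasing $t$.

The *gap* is $\max_x\psi^k(x)$. It is an integer between $0$ and $M$, and the run is complete exactly when it is zero. When discussing one round, we write $D,\psi$ for the state before it and $\psi'$ for the function after it.

The upper bounds use the following variant of the cut in [10]. Call $\hat x\in X$ *exposed* if it is the unique maximizer of $\psi(x)+a^\top x$ over $X$ for some $a\in\mathbb R^n$.

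LEMMA 2.2. *Let $\hat x\in X$ and $\gamma>0$. Let $h_0$ be affine, with $\psi(\hat x)\le h_0(\hat x)$ and $\psi\le h_0-\gamma$ on $X\setminus\{\hat x\}$. Then there is a cut after which*

$$(1+\gamma/M)\,\psi'(\hat x)\le h_0(\hat x).$$

*In particular, if $\hat x$ is exposed and $\psi(\hat x)\ge1$, then one cut lowers $\psi(\hat x)$. A run with gap $G$ can be completed by at most $G|X|$ successive cuts, each of which lowers $\psi$ at a maximizer.*

*Proof.* The affine function $\sigma=(h_0(x)-t)/\gamma$ is nonnegative on $D$, and at least one at points of $D$ with $x\ne\hat x$. By (A2), the functions $\ell_\omega=f(\hat x,\omega)(1-\sigma)$ define a cut, namely $\theta\ge Q(\hat x)(1-\sigma)$. If $(\hat x,t)\in D$ satisfies it, then

$$t\le Q(\hat x)-\theta\le Q(\hat x)\sigma\le M\sigma .$$

This proves the first claim. For the second, take $h_0(x)=\psi(\hat x)+a^\top(\hat x-x)$ and $\gamma$ small. Finally, any vertex of the convex hull of the maximizers of $\psi$ is exposed, and $D$ has at most $G|X|$ points with $t\ge1$. □

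EXAMPLE 1. Let $X=\{0,1,2\}$ and $c=0$. There are two scenarios, with recourse problems

$$\min\{y_1:y_1+2w_1=x\}\qquad\text{and}\qquad\min\{y_2:y_2+2w_2=x+1\}$$

in nonnegative integers. Their probabilities are $(K+1)/(2K+1)$ and $K/(2K+1)$, where $K\ge3$ is an integer. After multiplying the objective by $2K+1$, the weighted costs $p_\omega f(\cdot,\omega)$ are $(0,K+1,0)$ and $(K,0,K)$. Thus $z^*=K$. In the deterministic equivalent, the single rounding cut $y_1+y_2\ge1$ proves this bound.

Let $s$ be an integer with $1\le s\le\psi(1)$ and $s^2\le K+1$. The point $(x,t)=(1,s-1)$ is a convex combination of $(1,s)$, with weight $1-1/s$, and the points $(0,0),(2,0)$ of $D$. At this point, every cut therefore has

$$p_1\ell_1\le(K+1)(1-1/s)\le K+1-s=\theta,\qquad p_2\ell_2\le0 .$$

Hence $\psi'(1)\ge s-1$. Since $\psi^0(1)=K$, every complete run has at least $\lfloor\sqrt{K+1}\rfloor$ rounds.

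### 2.2. A Family of Hard Instances.

Let $X=\{0,\dots,N\}^n$ and $c=0$. Let $\chi_1,\dots,\chi_J$ be maps from $X$ to a finite set $F$, such that any two distinct points have different images under at least $\rho J$ of the maps. Take equally likely scenarios $\omega=(j,e)\in\{1,\dots,J\}\times F$, with

$$p_\omega f(x,\omega)=\begin{cases}M/J,&\chi_j(x)=e,\\0,&\text{otherwise.}\end{cases}$$

We call this a *$\rho$-instance*. It has $Q\equiv M$, so $t=M-\theta$, $\psi^0\equiv M$, and $\psi^k\ge0$ for all $k$.

We use two such instances. In both, the second stage contains the binary digits $u\in\{0,1\}^m$ of $x$ as variables, where $m=n\lceil\log_2(N+1)\rceil$. Linear equations tie $u$ to $x$.

1. For $\rho=1$, let $J=1$ and let $\chi_1$ be the identity. Scenario $e$ minimizes $M|X|y$ over $y\in\mathbb Z_+$, subject to $y$ being at least one minus the Hamming distance from $u$ to the digits of $e$. There are $|X|$ scenarios.

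2. For $\rho=1/4$, let $J=8m$ and $\chi_j(x)=a_j^\top u\bmod2$, with $a_j\in\{0,1\}^m$. Suitable vectors exist by the Gilbert–Varshamov argument. Indeed, for random $a_j$, Hoeffding's inequality shows that a fixed nonzero binary vector has odd product with fewer than $J/4$ of them with probability at most $\exp(-m)<2^{-m}$. Scenario $(j,e)$ minimizes $2My$ subject to $y+2w=a_j^\top u+e+1$ and $y,w\in\mathbb Z_+$. There are $16m$ scenarios, and the input length is polynomial in $n$, $\log N$ and $\log M$.

Let $\varphi$ be a minimum of finitely many affine functions with integer coefficients, with $\varphi\ge0$ on $X$. Replacing every $\psi^k$ by $\min\{\psi^k,\varphi\}$ gives a *truncated run*. The cuts remain cuts, and (2.2) and the polyhedral description of $D^k$ remain true. The next two lemmas apply to runs on a $\rho$-instance, truncated or not. The first is a protection lemma in the style of Chvátal et al. [4].

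LEMMA 2.3. *Let $x\in X$ and let $t\le\psi(x)$ be real. Suppose that a finitely supported random point $(\xi,\tau)$ of $D$ satisfies*

$$\mathbb E\xi=x,\qquad \mathbb E\tau\ge t,\qquad \mathbb P(\xi\ne x)\ge t/(\rho M).$$

*Then $h(x)\ge t$ for every cut $h$ of the next round.*

*Proof.* If $f(x,\omega)=0$, then $\ell_\omega(x,t)\le\ell_\omega(x,\psi(x))\le0$. The remaining scenarios are $\omega=(j,\chi_j(x))$. For these,

$$p_\omega\ell_\omega(x,t)\le p_\omega\mathbb E\,\ell_\omega(\xi,\tau)\le\frac MJ\,\mathbb P\big(\chi_j(\xi)=\chi_j(x)\big).$$

Summing over all scenarios gives $\sum_\omega p_\omega\ell_\omega(x,t)\le M(1-\rho\,\mathbb P(\xi\ne x))\le M-t$. Thus $(x,t)$ satisfies (2.1). □

LEMMA 2.4. *Suppose that $\psi\le\rho M$.*

(i) *One cut lowers $\psi$ at no more than $2^{n+1}$ points.*

(ii) *A round lowers $\psi(x)$ only if $(x,\psi(x))$ is a vertex of the convex hull of $D\cap\{t\ge0\}$.*

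*Proof.* (i) Otherwise, two of the removed points $(x,\psi(x))$ are congruent modulo 2. Their midpoint belongs to $D$ and violates the cut. This contradicts Lemma 2.3, applied to the uniform distribution on the two points.

(ii) If $(x,\psi(x))$ is not a vertex, then it is the mean of a distribution on other points of $D$. Those with first coordinate $x$ have smaller height. Conditioning on $\xi\ne x$ therefore gives $\mathbb E\xi=x$ and $\mathbb E\tau\ge\psi(x)$. Apply Lemma 2.3. □

## 3. The Number of Cuts.

Let $V=\min\{M,N\sqrt M\}$. A *change* in a run is a pair $(k,x)$ with $\psi^k(x)<\psi^{k-1}(x)$. A single change can be large, but we show that large changes use up a discrete energy. Related potential arguments for local averaging moves appear in Paterson et al. [12].

LEMMA 3.1. *Every complete run on a $1/4$-instance has a truncation with $\varphi\le M/4$ that contains at least $N^nV/3200$ changes.*

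*Proof.* If $V<80$, take $\varphi\equiv1$, which gives $(N+1)^n$ changes. Otherwise, let

$$H=\lfloor V/80\rfloor,\qquad\lambda=4H/M,\qquad s=\lceil H/N\rceil,\qquad\varphi(x)=\min\{H,\ sx_1,\ s(N-x_1)\}.$$

Then $H\ge V/160$, $\lambda\le1/20$ and $\lambda H\le N^2/40$. With $e_1$ the first unit vector, define

$$\mathcal E(\psi)=\sum_{x\in X:\,x_1<N}\big(\psi(x+e_1)-\psi(x)\big)^2,\qquad\Phi(\psi)=\sum_{x\in X}\psi(x)-\lambda\mathcal E(\psi).$$

On each line of $X$ parallel to $e_1$, the sum of $\varphi$ is at least $(H/N)\lfloor N^2/4\rfloor\ge HN/5$. The increments of $\varphi$ along the line are at most $s$ in absolute value, and its total variation is at most $2H$. So the line contributes at most $2\lambda H(H/N+1)\le HN/10$ to $\lambda\mathcal E(\varphi)$. Hence $\Phi(\varphi)\ge N^nH/10\ge N^nV/1600$. At the end of the run, $\psi\equiv0$ and $\Phi=0$. It suffices to show that $\Phi$ falls by at most 2 per change.

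Consider one round, and let $d=\psi-\psi'$. We have $d(x)=0$ when $x_1\in\{0,N\}$. For other $x$, put

$$\kappa(x)=\psi(x)-\tfrac12\big(\psi(x+e_1)+\psi(x-e_1)\big).$$

Let $\xi$ equal $x\pm e_1$ with probability $\lambda/2$ each and $x$ otherwise, and let $\tau=\psi(\xi)$. Since $\psi\le H$, Lemma 2.3 applies with $t=\psi(x)-\lambda\max\{\kappa(x),0\}$. It gives $\psi'(x)\ge\lfloor t\rfloor$. Consequently,

$$d(x)\ge1\quad\text{implies}\quad\lambda\kappa(x)>d(x)-1 .$$

Summation by parts gives $\mathcal E(\psi')=\mathcal E(\psi)-4\sum d\kappa+\mathcal E(d)$, and $\mathcal E(d)\le4\sum d^2$. Therefore

$$\Phi(\psi)-\Phi(\psi')\le\sum_{x:\,d(x)\ge1}\big(d-4\lambda d\kappa+4\lambda d^2\big)\le\sum_{x:\,d(x)\ge1}(5d-3d^2).$$

Each term of the last sum is at most 2. □

LEMMA 3.2. *For any instance, suppose that the gap is at most $G$, where $0<G\le M$. Then at most $13nN^2M/G$ rounds of $|X|$ cuts each reduce it to at most $G/2$.*

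*Proof.* Let $\eta=G/(4nN^2)$, so that $0\le\eta\|x\|_2^2\le G/4$ on $X$. Let $U=\max_x(\psi(x)+\eta\|x\|_2^2)$. In each round, apply Lemma 2.2 to every $\hat x\in X$, with $\gamma=\eta$ and the affine function

$$h_0(x)=U-\eta\|x\|_2^2+\eta\|x-\hat x\|_2^2 .$$

After the round, $\psi'(x)+\eta\|x\|_2^2\le U-\eta\psi'(x)/M$ for every $x\in X$. If the gap still exceeds $G/2$, then a maximizer of the left-hand side has $\psi'(x)>G/4$. In that case $U$ has fallen by more than $\eta G/(4M)$.

Initially $U\le5G/4$, and $U$ is never less than the gap. Hence fewer than $3M/\eta=12nN^2M/G$ rounds end with a gap above $G/2$. One more round suffices. □

THEOREM 3.3. *Under (A1)–(A3),*

$$\frac{(N/2)^n\,V}{6400}\le I(n,N,M)\le27n(N+1)^n\,V .$$

*On a $1/4$-instance, Algorithm 1 of [16] needs at least $(N/2)^nV/6400$ iterations to raise its lower bound above $z^*-1$.*

*Proof.* The lower bound follows from Lemmas 3.1 and 2.4(i), and the last claim then follows from Lemma 2.1.

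If $M\le N^2$, then $V=M$ and Lemma 2.2 gives the upper bound. Otherwise, apply Lemma 3.2 with $G=M,M/2,\dots$ as long as $G>V$. This takes at most $26nN^2M/V=26nV$ rounds and leaves a gap of at most $V$. Lemma 2.2 completes the run with at most $V|X|$ more cuts. □

EXAMPLE 1. *(Continued).* Here $N=2$ and $M=K+1$. By Theorem 3.3, the best complete run has $\Theta(\sqrt K)$ cuts.

## 4. The Number of Rounds.

In this section, we allow any number of cuts per round. For the upper bound, we show that a random linear perturbation of $\psi$ usually has a clear winner, in the spirit of the isolation lemma of Mulmuley et al. [11]. The required margin comes from first confining the near-optimal points to a small box, and then using the integrality of $\psi$.

LEMMA 4.1. *Let $\psi:X\to\mathbb Z$, $\alpha>0$, $0<\delta\le1/2$ and $L=12n\sqrt{\delta N/\alpha}$. Define*

$$u(a)=\max_{x\in X}\big(\psi(x)+a^\top x\big),\qquad A(a)=\{x\in X:\psi(x)+a^\top x>u(a)-\delta\}.$$

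*If $a$ is uniform on $[0,\alpha]^n$, then*

$$\mathbb P\big(|A(a)|\ge2\big)\le\tfrac14+O\big(\delta L^n+\delta L^{n-1}/\alpha\big).$$

*Proof.* Fix a coordinate $i$. Let $s=\sqrt{\delta\alpha/N}$ and $w(a)=u(a+se_i)-u(a)$, so that $0\le w\le sN$. For $x,x'\in A(a)$,

$$u(a+se_i)\ge u(a)-\delta+sx_i,\qquad u(a-se_i)\ge u(a)-\delta-sx_i' .$$

Adding these gives $s(x_i-x_i')\le w(a)-w(a-se_i)+2\delta$. With the other coordinates fixed,

$$\int_0^\alpha\big(w(a)-w(a-se_i)\big)\,da_i=\int_{\alpha-s}^{\alpha}w\,da_i-\int_{-s}^0w\,da_i\le s^2N .$$

So the expected width of $A(a)$ in coordinate $i$ is at most $sN/\alpha+2\delta/s=L/(4n)$. By Markov's inequality, all $n$ widths are at most $L$ with probability at least $3/4$.

Suppose that all widths are at most $L$ and $|A(a)|\ge2$. The difference $v$ of two points of $A(a)$ is an integer vector with $0<\|v\|_\infty\le L$. Since $\psi$ is integral,

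$$\operatorname{dist}(a^\top v,\mathbb Z)<\delta.\tag{4.1}$$

Fix $v$ with $\|v\|_\infty=j$, and condition on all coordinates of $a$ except one with $|v_i|=j$. Then $a^\top v$ is uniform on an interval of length $j\alpha$. Thus (4.1) has probability at most $2\delta(1+1/(j\alpha))$. There are $O(j^{n-1})$ such vectors, and summing over $j\le L$ proves the lemma for $n\ge2$.

For $n=1$, we may take $v=j>0$. The events (4.1) with $j\alpha\le1/2$ all imply $a<\delta$. Each of the others has probability at most $6\delta$. Their union has probability at most $\delta/\alpha+6\delta L$. □

LEMMA 4.2. *For any instance, suppose that the gap is at most $G$, where $G\ge1$. Let*

$$\Lambda=G+(N^nG)^{2/(n+2)}+N^{2n/(n+1)} .$$

*Then $O(\Lambda)$ rounds reduce the gap to at most $G/2$.*

*Proof.* Take $\alpha=G/(2nN)$ and $\delta=\varepsilon G/\Lambda$, where $0<\varepsilon\le1/2$. In Lemma 4.1, we then have $L=O(N/\sqrt\Lambda)$, and

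$$\delta L^n=O\big(\varepsilon GN^n\Lambda^{-(n+2)/2}\big)=O(\varepsilon),\qquad \delta L^{n-1}/\alpha=O\big(\varepsilon N^n\Lambda^{-(n+1)/2}\big)=O(\varepsilon).$$

Choose $\varepsilon$, depending only on $n$, so that $\mathbb P(|A(a)|=1)\ge1/2$ for every $\psi$.

In each round, add the cut of Lemma 2.2 for every exposed point. Suppose that the gap before the round exceeds $G/2$ and that $A(a)=\{\hat x\}$. Then $\hat x$ is exposed. Since $0\le a^\top x\le G/2$ on $X$, we also have $\psi(\hat x)>0$. The round therefore lowers $\psi(\hat x)$ by at least one, and $u(a)$ falls by at least $\delta$.

No value of $u$ increases, so $\mathbb Eu(a)$ falls by at least $\delta/2$ in such a round. As $0\le u(a)\le3G/2$ throughout, there are at most $3G/\delta=3\Lambda/\varepsilon$ such rounds. □

For the lower bound, we use the theorem of Andrews [3]. For $d\ge2$, a $d$-dimensional polytope with vertices in $\mathbb Z^d$ and volume $v$ has at most $C_d\,v^{(d-1)/(d+1)}$ vertices. It follows that every lattice polytope in $[0,N]^n$ has $O(N^{n(n-1)/(n+1)})$ vertices. Indeed, a polytope of lower dimension projects injectively onto a coordinate subspace of its own dimension, and dimensions zero and one are trivial.

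THEOREM 4.3. *For fixed $n$, and under (A1)–(A3), the number $R(n,N,M)$ satisfies (1.4). Every complete run on a $1/4$-instance satisfies the lower bounds.*

*Proof.* We begin with the upper bounds. Starting from a gap of at most $V$, apply Lemma 4.2 with $G=V,V/2,\dots$ as long as $G\ge1$. This completes the run in

$$O\big(V+(N^nV)^{2/(n+2)}+N^{2n/(n+1)}\log V\big)\tag{4.2}$$

rounds. If $M\le N^2$, then $V=M\le(N^nM)^{2/(n+2)}$, and we are done. If $M\ge N^2$, we first reduce the gap to at most $V$ in $26nV$ rounds, as in Theorem 3.3. Since now $N^2\le V$, the bound (4.2) is $O(V)$.

Next, consider a complete run on a $1/4$-instance. There are three lower bounds to prove.

(i) Suppose that $M\ge N^2$. A round contains at most $(N+1)^n$ changes. By Lemma 3.1, there are $\Omega(N\sqrt M)$ rounds.

(ii) Suppose that $M\le N^2$, and take the truncation of Lemma 3.1. It has $\Omega(N^nM)$ changes. While $\psi\not\equiv0$, the polytope in Lemma 2.4(ii) has dimension $n+1$ and volume at most $N^nM$. By Andrews' theorem, a round contains $O((N^nM)^{n/(n+2)})$ changes. So there are $\Omega((N^nM)^{2/(n+2)})$ rounds.

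(iii) Suppose again that $M\le N^2$, and consider the untruncated run. Let $X_j^k=\{x:\psi^k(x)\ge2^j\}$, and let $k_j$ be the first $k$ for which this set is empty. Fix $j\ge0$ with $2^j\le M/4$. Since $\psi^0\equiv M$, we have $k_{j+1}\ge1$.

For $k=k_{j+1}-1$, the set $D^k$ contains some point $(\hat x,2^{j+1})$, and it contains $X\times\{0\}$. Taking midpoints shows that $X_j^k$ contains every integer point $x$ with $2x-\hat x\in X$. There are at least $(N/2)^n$ such points.

By Lemma 2.3 with $\tau=t=2^j$, each round removes from this level set only vertices of its convex hull. There are $O(N^{n(n-1)/(n+1)})$ of these. Hence, for some $c_n>0$,

$$k_j-k_{j+1}+1\ge c_nN^{2n/(n+1)} .$$

If the right-hand side is at least 2, then summing over the $\lfloor\log_2M\rfloor-1$ values of $j$ gives $k_0=\Omega(N^{2n/(n+1)}\log M)$. Otherwise, $N$ and $M$ are bounded in terms of $n$, and the same bound follows from $k_0\ge1$. □

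The lower bounds in (1.3) and (1.4) do not depend on the values of $Q$ having a large common divisor. For $N\ge3$, raise one recourse cost at $x=0$ so that $Q(0)=M+1$. A complete run on the modified instance restricts to a complete run on $\{1,\dots,N\}^n$, where the proofs apply with $N-1$ in place of $N$.

## 5. Separating Cuts and Objective Cutoffs.

The run in Lemma 3.2 generates cuts at every point of $X$, whereas Benders' method generates them at the master solution. Call a run *separating* if each round consists of one cut, and that cut removes a minimizer of $c^\top x+\theta$ over the current set $S$. Equivalently, the cut lowers $\psi$ at a maximizer. Algorithm 1 of [16] gives such a run if it imposes $\theta\ge0$, solves every master problem to integrality, and discards optimality cuts that the master solution satisfies.

The next proof slides a fixed function under $\psi$ and counts the contact points, a device from the theory of elliptic equations (see Savin [13]).

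THEOREM 5.1. *Let $n=1$. Every instance satisfying (A1)–(A3) has a complete separating run with at most $(N+1)M$ cuts. On the $1$-instance with $N+1$ scenarios, every complete separating run has at least*

$$\tfrac1{12}\big(N+1-2\lfloor\log_2M\rfloor\big)\lfloor M/2\rfloor$$

*cuts. For $4\le M\le2^{N/4}$, this is at least $NM/72$.*

*Proof.* The first claim is part of Lemma 2.2. For the second, let $H=\lfloor M/2\rfloor$, $l=\lfloor\log_2M\rfloor$ and $b(s)=2^{|s|}-1$. For each integer $y$ with $l\le y\le N-l$, define

$$\beta_y=\min\Big\{H,\ \min_{x\in X}\big(\psi(x)+b(x-y)\big)\Big\}.$$

Each $\beta_y$ starts at $H$ and ends at $0$. Note that $b(x-y)\ge2^l-1\ge H$ for $x\in\{0,N\}$. Consider a cut $h$ that lowers $\psi$ at a maximizer $\hat x$. We show in three steps that it lowers $\sum_y\beta_y$ by at most 12.

(i) *If $j=|x-\hat x|\ge2$, then $\psi'(x)\ge\psi(x)-1$.*

Otherwise, $h(x)<\psi(x)-1$, and also $h(\hat x)<\psi(\hat x)$. Let $\zeta$ be the affine function that agrees with $\psi$ at $x$ and $\hat x$. Let $v$ be the neighbor of $x$ in the direction of $\hat x$. Since $j\zeta(v)$ is an integer,

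$$h(v)<\zeta(v)-\frac{j-1}{j}\le\lfloor\zeta(v)\rfloor .$$

On the other hand, $(v,\lfloor\zeta(v)\rfloor)\in D$ by convexity. Lemma 2.3, with a distribution on $(x,\psi(x))$ and $(\hat x,\psi(\hat x))$, gives $h(v)\ge\lfloor\zeta(v)\rfloor$. This is a contradiction.

(ii) *Each $\beta_y$ falls by at most one.*

Fix $x$ and put $t=\beta_y-b(x-y)-1$, so that $\psi(x)\ge t+1$. We must show that $\psi'(x)\ge t$. If $x\in\{0,N\}$, this holds because $t<0$. If $|x-\hat x|\ge2$, it follows from (i).

In the remaining case, $0<x<N$ and $|x-\hat x|\le1$. Let $\xi=\hat x$ with probability $1/2$. If $x\ne\hat x$, put the remaining probability on the other neighbor of $x$. If $x=\hat x$, divide it equally between the two neighbors. Then $\mathbb E\xi=x$ and $\mathbb P(\xi\ne x)\ge1/2\ge t/M$.

Because $\hat x$ is a maximizer, $\psi(\hat x)\ge\psi(y)\ge\beta_y$. Because $b(s\pm1)\le2b(s)+1$, we have $\psi(x\pm1)\ge\beta_y-2b(x-y)-1$. Hence $\mathbb E\psi(\xi)\ge t$, and Lemma 2.3 with $\tau=\psi(\xi)$ gives $\psi'(x)\ge t$.

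(iii) *At most 12 of the numbers $\beta_y$ fall.*

Suppose that $\beta_y$ falls, and let $x$ minimize $\psi'(x)+b(x-y)$. Then $\psi'(x)<\psi(x)$ and $0<x<N$. By Lemma 2.4(i), there are at most four such points $x$. Fix one, and put $w=\psi'(x)-\psi'(x+1)$ and $\Delta(s)=b(s+1)-b(s)$. Minimality gives

$$\Delta(x-y)\ge w,\qquad\Delta(x-y-1)\le\psi'(x-1)-\psi'(x)\le w+1 .$$

The last inequality holds because $\psi'(x)\ge\lfloor(\psi'(x-1)+\psi'(x+1))/2\rfloor$ by convexity. As $\Delta$ is a strictly increasing sequence of integers, at most three values of $y$ satisfy both conditions. □

For $n=1$ and $N=4\lceil\log_2M\rceil$, separating runs thus need $\Theta(M\log M)$ cuts in the worst case. By Theorem 3.3, unrestricted runs need only $\Theta(\sqrt M\log^2M)$.

All our lower bounds rely on points with $t=0$, which no cut can remove. An objective cutoff does remove them, and this permits an evaluate-and-exclude scheme like that of Ahmed [1] for binary variables.

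PROPOSITION 5.2. *Assume (A1)–(A3). Suppose that each round may also impose $c^\top x+\theta\le UB-1$, where $UB$ is the best objective value evaluated so far, and that later cuts are cuts for the reduced set. Then at most $|X|$ cuts, in $O(N^{2n/(n+1)})$ rounds, make this set empty and prove that $UB=z^*$.*

*Proof.* Let $X'$ be the projection of the current set onto $x$. For each vertex $\hat x$ of its convex hull, choose an affine function $\sigma$ with $\sigma(\hat x)=0$ and $\sigma\ge1$ on $X'\setminus\{\hat x\}$. Evaluate $Q(\hat x)$, update $UB$, and add $\theta\ge Q(\hat x)(1-\sigma(x))$. This is a cut, as in Lemma 2.2. Together with the cutoff, it removes $\hat x$ from $X'$.

Each point of $X$ therefore receives at most one cut. By induction, after $k$ rounds $X'$ is contained in the set left by $k$ peeling steps of $\{0,\dots,N\}^n$. That set is empty for some $k=O(N^{2n/(n+1)})$ by [15, Theorem 1]. An optimal pair $(x^*,Q(x^*))$ can be removed only by the cutoff, so $UB=z^*$ at that time. □

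EXAMPLE 1. *(Continued).* With the cutoff, three cuts in two rounds suffice for every $K$.

## 6. Conclusion.

We determine, for fixed first-stage dimension, the worst-case numbers of cuts and rounds for scenario-wise cutting plane methods with one integer cost variable. No choice of cuts within this class turns the finite convergence of [16] into a polynomial bound. For $M\le N^2$, no choice improves the worst-case number of cuts over enumeration by more than a constant factor. With one first-stage variable and separating cuts, the same is true up to $M=2^{N/4}$. Using the incumbent value when deriving the scenario cuts removes the dependence on $M$.

We do not know whether Theorem 5.1 extends to $\Omega(N^nM)$ cuts for $n\ge2$ and exponentially large $M$. We also leave open whether (1.3) and (1.4) remain tight when the number of scenarios is fixed.
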